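# The Number of Solutions and of Pivot Steps in Scarf's Nonconvex Complementarity Problem

Claude

*Autonomous unpublished manuscript*

In a paper of 1966 [1], Scarf extended Lemke's complementarity problem [2] by allowing each equation to involve the maximum of several linear functions. Let vectors $\alpha_i\in\mathbb R^n$ and constants $b_i$ be given, with the rows $i$ divided into nonempty sets $S_1,\dots,S_n$, and put

$$f_k(x)=\max_{i\in S_k}\,(\alpha_i\cdot x-b_i).$$

The problem is to find $x$ with

$$x\ge0,\qquad f_k(x)\ge0,\qquad x_kf_k(x)=0\quad(k=1,\dots,n).\tag{1}$$

Scarf's first formulation has $b_i$ constant within each set, and we shall call such a problem *homogeneous*. He proved, by a pivoting algorithm, that a solution exists under the hypothesis

$$\sum_k x_k\max_{i\in S_k}\alpha_i\cdot x>0\qquad\text{for all }x\ge0,\ x\ne0.\tag{2}$$

The sizes of the sets play no part in his theorem. They are, however, the one thing that distinguishes his problem from Lemke's, and they resemble the degrees in a system of polynomial equations. How many solutions can there be, and how many steps can the algorithm take, when $S_k$ has $m_k$ rows?

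Number the sets so that

$$m_1\ge m_2\ge\dots\ge m_n .$$

There are $m_1m_2\cdots m_n$ ways to choose one row from each set, and this product turns out to split into the two answers. For fixed $n\ge2$ and nondegenerate problems, the largest number of solutions is of order $m_2m_4m_6\cdots$, and the largest number of pivot steps is of order $m_1m_3m_5\cdots$. In particular, the bound on solutions does not involve the largest set at all.

Some definitions are needed for a precise statement.

DEFINITION: Let $x$ solve (1), and let $J=\{k:x_k>0\}$. The solution is *regular* if $f_k(x)>0$ for $k\notin J$, a single row attains the maximum in each $S_k$ with $k\in J$, and these rows form a nonsingular matrix in the columns $J$.

Scarf's algorithm introduces a variable $t\ge0$, which he calls $x_{n+1}$, and a large constant $M$. Starting at $x=0$, $t=\max_k\min_{i\in S_k}b_i$, it follows a polygonal path of points satisfying

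$$x\ge0,\qquad f_k(x)+t\ge0,\qquad x_k\,(f_k(x)+t)=0,\tag{3}$$

until $t=0$ or $\sum x_k=M$. The corners of the path are his feasible bases, none of which is repeated, and its segments are the pivot steps. The algorithm is defined under the following condition, which can be secured by perturbing the $b_i$ and $M$.

NONDEGENERACY ASSUMPTION: No $n+2$ of the equations $\alpha_i\cdot x+t=b_i$, $x_k=0$, $t=0$, $\sum x_k=M$ have a common solution.

Under this assumption any of these equations which have a common solution are linearly independent. For otherwise we could adjoin coordinate equations until the rank reached $n+1$, and obtain $n+2$ consistent equations. It follows that every solution of (1) is then regular.

Let $L$ be the number of distinct values among the integers $\lceil\log_2m_k\rceil$. Thus $L\le n$, and $L=1$ when the sets are of equal size. Products such as $m_2m_4\cdots$ run over indices not exceeding $n$.

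**Theorem 1.** Problem (1) has at most

$$(10L)^{2n}\,m_2m_4m_6\cdots$$

regular solutions. For every choice of the sizes there is a homogeneous problem satisfying (2) with $(2m_2+1)(2m_4+1)\cdots$ regular solutions.

**Theorem 2.** Under the nondegeneracy assumption, Scarf's algorithm takes at most

$$(13L)^{2n}\,m_1m_3m_5\cdots$$

pivot steps. For $n\ge2$, every choice of the sizes, and every $\epsilon>0$, there is a homogeneous problem satisfying (2), in which each row of $S_k$ is within $\ell_1$-distance $\epsilon$ of the $k$th unit vector, with the following property. If $M$ is large, then after any sufficiently small nondegenerate perturbation of the $b_i$ the algorithm takes at least

$$m_1(2m_3-1)(2m_5-1)\cdots$$

steps.

The longest paths therefore occur, in order of magnitude, for problems arbitrarily close to the identity and having a unique solution.

Both upper bounds come from one statement about polyhedra, a counterpart of Bézout's theorem for the boundaries of $n$ convex polyhedra.

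DEFINITION: Let a system of linear inequalities in $\mathbb R^{n+d}$ be divided into $n$ sets. A *selection* is a choice of one inequality from each set. It is *exposed* if the chosen inequalities have linearly independent normals and, at some point, hold with equality while all the others hold strictly.

**Theorem 3.** Let $0\le d\le n$, and let the sets have sizes $m_1\ge\dots\ge m_n\ge1$. Put

$$\Pi_d=m_1m_2\cdots m_d\cdot m_{d+2}\,m_{d+4}\,m_{d+6}\cdots .$$

There are at most $(9L)^{2n}\,\Pi_d$ exposed selections, and some system has at least $\Pi_d$.

The closest earlier result is McMullen's upper bound theorem [3], which takes account only of the total number of rows. For fixed $n$ and equal sizes it already yields the orders of magnitude in our upper bounds. For unequal sizes it does not, even when combined with enumeration of the rows in the smaller sets. For example, with sizes $\mu^2,\mu^2,\mu^2,\mu,\mu$ these methods give $O(\mu^4)$ solutions, whereas the true order is $\mu^3$.

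Adiprasito and Sanyal [4] give sharp bounds involving several sizes for the faces of a Minkowski sum, which is a different count. Long paths were constructed for Lemke's algorithm by Murty [5], and for the simplex method in fixed dimension by Amenta and Ziegler [6]. I know of no earlier determination of either quantity for Scarf's problem.

The proof of Theorem 3 alternates two familiar devices. One is the comparison of rising and falling edges at a vertex, in the form used by Seidel [7]. The other is random sampling in the manner of Clarkson and Shor [8]. The long path uses a composition of sawtooth functions, an idea well known from the study of neural networks [9, 10]. The leading constants are left undetermined, and I do not know whether $L$ can be replaced by an absolute constant.

## 1. The Faces of a Single Polyhedron.

A system of inequalities in $\mathbb R^p$ is in *general position* if every set of at most $p$ normals is independent and no $p+1$ of the bounding hyperplanes meet. A set of rows is *tight* if some point satisfies the entire system, with equality in these rows. A tight set remains tight when rows outside it are deleted from the system.

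The following lemma is a variant of the usual consequences of the Dehn–Sommerville relations. We prove it because our polyhedra may be unbounded.

**Lemma 1.** Consider a system in general position in $\mathbb R^p$. Let $T_s$ be the number of tight sets with $s$ rows, and let $h=\lfloor p/2\rfloor$. Then for $h\le s\le p$,

$$T_s\le2\binom{p-h}{s-h}T_h .$$

If there are fewer than $p$ rows, every set is tight. Each set of $s$ rows is obtained by adding $s-h$ rows to a set of $h$, and the inequality follows. We may also disregard an empty polyhedron.

In the remaining case the polyhedron has vertices. Each vertex lies on exactly $p$ hyperplanes and has $p$ edges, and any $r$ of these edges span a face whose tight set has $p-r$ rows. Take as objective a generic positive combination of the inward normals. It is bounded below and is constant on no edge, so every nonempty face has a unique lowest point, which is a vertex.

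Let $\sigma$ be a tight set of $s$ rows, and let $v$ be the lowest vertex of its face. The $p-s$ edges of this face at $v$ all rise. There are two cases.

1. *At least $p-h$ edges rise from $v$.* Enlarge the $p-s$ given edges to a collection of $p-h$ rising edges. They span a face with lowest vertex $v$, whose tight set $\tau\subseteq\sigma$ has $h$ rows. The set $\tau$ determines $v$. We recover $\sigma$ by adding $s-h$ of the other $p-h$ rows at $v$.

2. *Fewer than $p-h$ edges rise from $v$.* Then at least $h+1\ge p-h$ edges fall. Any $p-h$ of them span a face whose unique highest point is $v$. Its tight set $\tau$ has $h$ rows and determines $v$. We recover $\sigma$ by choosing $p-s$ rising edges, which can be done in at most $\binom{p-h}{p-s}=\binom{p-h}{s-h}$ ways.

Each case accounts for at most $\binom{p-h}{s-h}T_h$ sets $\sigma$, and the lemma follows.

## 2. The Details of the Count of Exposed Selections.

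We now prove the upper bound in Theorem 3. It is trivial for $d=n$, so assume $d<n$. An exposed selection stays exposed under a small perturbation of the coefficients, and we may therefore put the system in general position.

The plan is to release the sets in order, beginning with the largest. As each one is released, its selected row joins a pool of rows which may come from any set. Lemma 1 keeps the pool at half the available dimension. Between releases we thin the larger sets down to the size of the next one.

For $d\le j\le n$ put

$$h(j)=\lfloor(d+j)/2\rfloor .$$

DEFINITION: Let $R$ be a subsystem containing all of $S_{j+1},\dots,S_n$. A *pair of level $j$* in $R$ consists of a set $\sigma$, made up of one row from each of $S_{j+1},\dots,S_n$, and a set $\tau$ of $h(j)$ further rows of $R$, such that $\sigma\cup\tau$ is tight in $R$. The number of such pairs is $P_j(R)$.

Since $h(d)=d$, an exposed selection is a pair of level $d$, with its first $d$ rows forming $\tau$.

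**Lemma 2.** Let $d\le j<j+\ell\le n$, and let $R$ contain $S_{j+1},\dots,S_n$. Then

$$P_j(R)\le2\,(en/\ell)^{2\ell}\,P_{j+\ell}(R).$$

Given a pair of level $j$, transfer from $\sigma$ to $\tau$ the selected rows of $S_{j+1},\dots,S_{j+\ell}$. Call the result $(\sigma',\tau')$. The set $\tau'$ has $s=h(j)+\ell\le n$ rows, so a given $(\sigma',\tau')$ arises from at most $\binom n\ell$ pairs.

Now fix $\sigma'$. Its equations define an affine space of dimension $p=d+j+\ell$, on which the other rows of $R$ form a system in general position. The possible sets $\tau'$ are tight sets of $s$ rows in this system. Its tight sets of $h=h(j+\ell)=\lfloor p/2\rfloor$ rows are exactly those which form a pair of level $j+\ell$ with $\sigma'$.

We have $0\le s-h\le\ell$ and $p-h\le n$. Applying Lemma 1 and summing over $\sigma'$ gives

$$P_j(R)\le2\binom n\ell\binom n{s-h}P_{j+\ell}(R).$$

Both binomial coefficients are at most $\sum_{i\le\ell}\binom ni\le(en/\ell)^\ell$. This proves Lemma 2.

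To thin the sets, let $M_k$ be the least power of $2$ not less than $m_k$, and put $M_{n+1}=1$. Give each row of $S_k$ an independent random label, uniform on $[0,M_k]$. Let $R(u)$ consist of the rows with label at most $u$. It contains the whole of $S_k$ when $u\ge M_k$.

**Lemma 3.** If $u\ge u'\ge M_{j+1}$, then

$$\mathbb E\,P_j(R(u))\le(u/u')^{h(j)}\;\mathbb E\,P_j(R(u')).$$

Conditionally on $R(u)$, its rows belong to $R(u')$ independently, each with probability at least $u'/u$. Consider a pair $(\sigma,\tau)$ of level $j$ in $R(u)$. The rows of $\sigma$ are certain to survive, and those of $\tau$ all survive with probability at least $(u'/u)^{h(j)}$. If they do, then $\sigma\cup\tau$ is still tight. Summing over the pairs proves the lemma.

Divide the indices $d+1,\dots,n$ into the maximal runs on which $M_k$ is constant. Let the division points be

$$d=j_0<j_1<\dots<j_B=n,\qquad B\le L .$$

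Put $\ell_r=j_{r+1}-j_r$ and $u_r=M_{j_r+1}$, so that $u_B=1$, and define

$$X_r=\mathbb E\,P_{j_r}(R(u_r)).$$

Let $N$ be the number of exposed selections. Each of them lies in $R(u_0)$ with probability $\prod_{k\le d}(u_0/M_k)$, and hence

$$N\le M_1\cdots M_d\,u_0^{-d}\,X_0 .$$

Lemma 2 followed by Lemma 3 gives

$$X_r\le2\,(en/\ell_r)^{2\ell_r}\,(u_r/u_{r+1})^{h(j_{r+1})}\,X_{r+1}.$$

Finally, $X_B$ is at most the expected number of subsets of $R(1)$ with $h(n)$ rows. The probabilities with which the rows enter $R(1)$ add up to at most $n$, so

$$X_B\le n^{h(n)}/h(n)!\le e^n .$$

When these inequalities are combined, $u_r$ appears with exponent $h(j_{r+1})-h(j_r)$. This is the number of indices $k$ in the corresponding run for which $k-d$ is even. Therefore

$$N\le e^n\,2^B\prod_r(en/\ell_r)^{2\ell_r}\cdot M_1\cdots M_d\cdot M_{d+2}M_{d+4}\cdots .$$

Apply the inequality $ey\le e^y$ with $y=n/(B\ell_r)$. It gives $(en/\ell_r)^{\ell_r}\le B^{\ell_r}e^{n/B}$, so the product over $r$ is at most $(eB)^{2n}$. Since $M_k\le2m_k$ and $B\le L\le n$, we conclude that

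$$N\le(4e^3L^2)^n\,\Pi_d\le(9L)^{2n}\,\Pi_d .$$

The examples which complete Theorem 3 appear in Sections 4 and 6.

## 3. The Upper Bounds for Solutions and for Pivot Steps.

If we pass to a subcollection $J$ of the sets, its $r$th largest size is at most $m_r$. The quantities $\Pi_0$, $\Pi_1$ and $L$ can therefore only decrease.

Consider first a regular solution with support $J$. Its maximizing rows form an exposed selection for the system

$$\alpha_i\cdot x\le b_i\qquad(i\in S_k,\ k\in J)$$

in the variables $x_k$, $k\in J$, the other variables being zero. Here $d=0$, and the selection determines the solution. The number of regular solutions is therefore at most

$$\sum_J(81L^2)^{|J|}\,\Pi_0=(1+81L^2)^n\,\Pi_0\le(10L)^{2n}\,\Pi_0 .$$

The same argument applies if some or all of the maxima are replaced by minima, since we need only reverse the inequalities in those sets. It thus covers the problem of Cottle and Dantzig [11] as well.

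Consider next a pivot step. Along it $n$ independent equations are maintained: for some nonempty $J$ we have $x_k=0$ for $k\notin J$, and $\alpha_i\cdot x+t=b_i$ for one selected row in each $S_k$ with $k\in J$. These equations define a line. By the rules of [1], the interior of the step is a maximal interval of this line on which the following hold:

1. $t>0$, $\sum x_k<M$, and $x_k>0$ for $k\in J$;
2. $\alpha_i\cdot x+t<b_i$ for the unselected rows of the sets $S_k$, $k\in J$;
3. $f_k(x)+t>0$ for $k\notin J$.

By condition 2, the selected rows form an exposed selection in the variables $t$ and $x_k$, $k\in J$. This is the case $d=1$.

Because condition 3 is not convex, several steps may have the same $J$ and the same selection. However, conditions 1 and 2 define an open interval, and each $k\notin J$ removes from it at most one closed interval, since $f_k$ is convex. At most $n+1$ intervals remain, and no step is taken twice. The number of steps is thus at most

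$$(n+1)(1+81L^2)^n\,\Pi_1\le(13L)^{2n}\,\Pi_1 .$$

## 4. A Problem With Many Solutions.

All of our examples use the same pair of functions. Given $\mu\ge1$, put $\lambda=2\mu-1$ and $y_+=\max(y,0)$, and define

$$F_\mu(s)=\lambda s+2\sum_{r=1}^{\mu-1}(\lambda s-2r)_+,\qquad G_\mu(s)=2\sum_{r=1}^{\mu-1}(\lambda s-2r+1)_+ .$$

Each is the maximum of $\mu$ affine functions and is nonnegative on $[0,1]$. Their difference $Z_\mu=F_\mu-G_\mu$ takes the values $0,1,0,1,\dots,1$ at the points $0,1/\lambda,\dots,1$, and is affine in between. On each of the $\lambda$ open intervals so formed, $F_\mu$ and $G_\mu$ have unique maximizing pieces. Different intervals give different pairs of pieces, and $Z_\mu$ maps each interval onto $(0,1)$.

If $F(s)=\max_i(p_is+q_i)$, we write $wF(y/w)$ for the maximum of the linear forms $p_iy+q_iw$. This has a meaning for every $w$.

Take two variables $x,x'\ge0$, put $w=x+x'$ and $s=x'/w$, and let

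$$a=w\,(1+F_\mu(s)),\qquad a'=w\,(\tfrac32+G_\mu(s)),$$

with both right-hand sides $b$ equal to $1$. Since $a,a'\ge w$, hypothesis (2) holds. Moreover

$$a-a'=w\,(Z_\mu(s)-\tfrac12).$$

There are three kinds of solution.

1. Each of the $2\mu-1$ roots of $Z_\mu(s)=\frac12$ gives one positive solution of $a=a'=1$. The two maximizing rows there are distinct linear forms with the same nonzero value, and are consequently independent.
2. At $s=0$ we have $a'>a$. This gives a solution with $x'=0$ and $a=1$.
3. At $s=1$ we have $a>a'$. This gives a solution with $x=0$ and $a'=1$.

All $2\mu+1$ solutions are regular.

Now use one such block, with $\mu=m_{2j}$, for each pair of sets $S_{2j-1},S_{2j}$. The surplus rows of $S_{2j-1}$ are taken to be forms $\eta w$ with $0<\eta<1$, which are never maximal when $w>0$. If $n$ is odd, the last set consists of $x_n$ and smaller positive multiples of $x_n$, with right-hand side $1$.

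The blocks involve disjoint variables, so their solutions may be combined freely. There are $\prod_j(2m_{2j}+1)$ regular solutions, and Theorem 1 is proved. The positive solutions among them give $\prod_j(2m_{2j}-1)\ge\Pi_0$ exposed selections, as required in Theorem 3 for $d=0$.

## 5. A Problem With a Long Path.

Let $n\ge2$, and assume without loss of generality that $\epsilon<1/(100n)$. We pair the sets differently this time, as

$$(S_2,S_3),\ (S_4,S_5),\ \dots,\ (S_{2q},S_{2q+1}),\qquad q=\lfloor(n-1)/2\rfloor .$$

Write $F_j,G_j,Z_j$ for the functions of Section 4 with $\mu=m_{2j+1}$. Let $H$ be a convex function with $m_1$ affine pieces, all of whose break points lie in $(0,1)$.

For positive constants $c_j$, introduce the linear forms

$$y_0=8x_2-x_1,\qquad y_j=(x_{2j+1}-x_{2j})/c_j\quad(j=1,\dots,q).$$

The functions $a_k(x)=\max_{i\in S_k}\alpha_i\cdot x$ are defined by

$$\begin{aligned}
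a_{2j}(x)&=x_{2j}+c_j\,x_1F_j(y_{j-1}/x_1),\\
a_{2j+1}(x)&=x_{2j+1}+c_j\,x_1G_j(y_{j-1}/x_1),\\
a_1(x)&=x_1+c_0\,x_1H(y_q/x_1),
\end{aligned}$$

and by $a_n(x)=x_n$ if $n$ is even. Choose $c_1,\dots,c_q,c_0$, in that order, so small that every row of $S_k$ is within $\epsilon/2$ of the unit vector $e_k$.

Any further rows needed in $S_k$ are obtained from an existing row by subtracting $\eta e_k$, with $0<\eta<\epsilon/2$. They do not change $a_k$ on the nonnegative orthant, and are not maximal when $x_k>0$. The constants $b_i$ are $2$ in $S_1$ and $1$ in all the other sets. Hypothesis (2) holds, since its left side is at least $(1-n\epsilon)\sum x_k^2$.

**Lemma 4.** For every $t$ and every choice of the constants $b_i$, the conditions (3) have a unique solution $x(t)$. It depends continuously on $t$ and the $b_i$.

Indeed, (3) is equivalent to

$$x_k=\max\Big(0,\ \min_{i\in S_k}\big(b_i-t-(\alpha_i-e_k)\cdot x\big)\Big)\qquad(k=1,\dots,n),$$

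and the right side is a contraction in the maximum norm, with constant $\epsilon$.

**Lemma 5.** For the unperturbed constants, there are $m_1\prod_{j=1}^q(2m_{2j+1}-1)$ values of $t$ in $(0,0.9)$ at which $x(t)$ is positive and each set has a unique maximizing row. No two of these values give the same selection.

For $t\ge0$ the fixed point equation shows that $\max_kx_k(t)\le2/(1-\epsilon)$. Hence, for $0\le t\le0.9$, the coordinate $x_1(t)$ is within $0.021$ of $2-t$, and each other coordinate is within $0.021$ of $1-t$. In particular $x(t)$ is positive.

Put $s_j=y_j/x_1$, evaluated at $x(t)$. The ratio $x_2/x_1$ exceeds $1/4$ at $t=0$ and is less than $1/8$ at $t=0.9$. Therefore $s_0$ takes every value in $[0,1]$.

Because $x(t)$ is positive, we have $a_{2j}=1-t=a_{2j+1}$. Subtracting these two equations eliminates $t$ and leaves

$$s_j=Z_j(s_{j-1})\qquad(j=1,\dots,q).$$

Prescribe one of the $m_1$ pieces of $H$ and, for each $j$, one of the $2m_{2j+1}-1$ open intervals of $Z_j$. Choose $s_q\in(0,1)$ in the interior of the prescribed piece. Since each interval is mapped onto $(0,1)$, we can then choose $s_{q-1},\dots,s_0$ successively in the prescribed intervals so that the displayed equations hold.

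The resulting $s_0$ occurs for some $t$ in $(0,0.9)$. At that $t$ the maximizing rows are unique, and different prescriptions give different rows. This proves Lemma 5.

Now perturb the $b_i$ slightly so that the nondegeneracy assumption holds, and take $M>3n$. By Lemma 4 the conclusions of Lemma 5 persist at the same finitely many values of $t$.

The path of the algorithm begins with $t$ near $2$. It cannot reach $\sum x_k=M$, so it ends at $t=0$. By uniqueness it passes through $(x(t),t)$ for every intermediate $t$. The selected rows are fixed during a step, and so the points of Lemma 5 lie on different steps. This completes the proof of Theorem 2.

## 6. The Case of Several Parameters.

It remains to give examples for Theorem 3 with $d\ge1$. They arise in a setting where the upper bound is of independent interest.

A *maxout network* with $d$ real inputs has $n$ units, evaluated in some order. The output $z_k$ of unit $k$ is the maximum of $m_k$ affine functions of the inputs and of outputs already computed. A *pattern* is a choice of one function in each unit such that, for some input, every chosen function is the unique largest in its unit.

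The inequalities saying that $z_k$ is at least each of its $m_k$ functions form a system in $\mathbb R^{n+d}$. The normals of any selection are independent, being triangular in $z$ with nonzero diagonal. Every pattern is therefore an exposed selection.

**Corollary.** Let $1\le d\le n$. A maxout network with $d$ inputs and units of sizes $m_1\ge\dots\ge m_n$ has at most $(9L)^{2n}\Pi_d$ patterns, however its units are connected. Some such network has at least $\Pi_d$.

For the example, let each unit $k=2,\dots,d$ apply a convex function with $m_k$ pieces to the $k$th input. Pass the first input successively through the functions $Z_\mu=F_\mu-G_\mu$ with $\mu=m_{d+2},m_{d+4},\dots$, using the pairs of units $(d+1,d+2)$, $(d+3,d+4),\dots$. Let unit $1$ apply $H$ to the result. Surplus functions are copies of existing ones lowered by constants, and an unpaired last unit takes the maximum of distinct constants.

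The backward choice in Lemma 5 then produces

$$m_1\cdots m_d\,(2m_{d+2}-1)(2m_{d+4}-1)\cdots\ \ge\ \Pi_d$$

patterns. This proves the corollary and finishes the proof of Theorem 3.

For comparison, Montúfar, Ren and Zhang [12] found the sharp bound for a single layer of units. For $r$ layers of $d$ units, each of size $\mu$, multiplying their bound over the layers gives $\mu^{dr}$. For fixed $d$ and $r$ the corollary gives $O(\mu^{d(r+1)/2})$, even if connections are allowed to skip layers.

## REFERENCES

[1] Scarf, H., "An Algorithm for a Class of Nonconvex Programming Problems," Cowles Foundation Discussion Paper No. 211, July 1966.

[2] Lemke, C. E., "Bimatrix Equilibrium Points and Mathematical Programming," Management Science, Vol. 11, 1965.

[3] McMullen, P., "The Maximum Numbers of Faces of a Convex Polytope," Mathematika, Vol. 17, 1970.

[4] Adiprasito, K. A., and R. Sanyal, "Relative Stanley–Reisner Theory and Upper Bound Theorems for Minkowski Sums," Publications Mathématiques de l'IHÉS, Vol. 124, 2016.

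[5] Murty, K. G., "Computational Complexity of Complementary Pivot Methods," Mathematical Programming Study, Vol. 7, 1978.

[6] Amenta, N., and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes," Contemporary Mathematics, Vol. 223, 1999.

[7] Seidel, R., "The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version," Computational Geometry, Vol. 5, 1995.

[8] Clarkson, K. L., and P. W. Shor, "Applications of Random Sampling in Computational Geometry, II," Discrete and Computational Geometry, Vol. 4, 1989.

[9] Montúfar, G., R. Pascanu, K. Cho, and Y. Bengio, "On the Number of Linear Regions of Deep Neural Networks," Advances in Neural Information Processing Systems, Vol. 27, 2014.

[10] Telgarsky, M., "Benefits of Depth in Neural Networks," Conference on Learning Theory, 2016.

[11] Cottle, R. W., and G. B. Dantzig, "A Generalization of the Linear Complementarity Problem," Journal of Combinatorial Theory, Vol. 8, 1970.

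[12] Montúfar, G., Y. Ren, and L. Zhang, "Sharp Bounds for the Number of Regions of Maxout Networks and Vertices of Minkowski Sums," SIAM Journal on Applied Algebra and Geometry, Vol. 6, 2022.
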